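# Why Is Inference Conditional on Not Rejecting a Pre-test Conservative? An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under correct specification, a confidence interval reported only when a specification test is passed has at least its nominal asymptotic coverage. This theorem of de Chaisemartin and D'Haultfœuille is equivalent to the Gaussian correlation inequality, which their proof quotes. Can it be proved simply, from first principles? I give such a proof, correlation inequality included. One change of variables shows that the ratio of two Gaussian probabilities of a centered box is smallest when every side of the box is zero or infinite. There, the ratio is at least one by the arithmetic–geometric mean inequality.

## 1 Introduction

Many empirical results are reported only after a check has been passed, such as a test of pre-trends or of covariate balance. The statistic used for the check is usually correlated with the estimator of interest. One may therefore fear that the confidence intervals surviving the check cover the true parameter too rarely.

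De Chaisemartin and D'Haultfœuille (2024, hereafter CD) show that this does not happen when the model is correctly specified. In the simplest case, the standardized estimator and the standardized pre-test statistic converge to a centered Gaussian pair $(Z_1,Z_2)$. The interval covers when $|Z_1|\le r_1$, and the pre-test is passed when $|Z_2|\le r_2$. Their result compares the conditional and nominal coverage rates:

$$\mathrm{CC}=P\big(|Z_1|\le r_1\,\big|\,|Z_2|\le r_2\big)\ \ge\ P(|Z_1|\le r_1)=\mathrm{NC}.$$

Their main theorem allows vectors of any dimension and arbitrary symmetric convex regions. Its proof takes a limit and then quotes the Gaussian correlation inequality of Royen (2014). All the difficulty lies in that inequality, which the theorem in turn implies. To simplify the proof of the theorem, one must simplify the proof of the inequality.

### Results under the null

This paper proves CD's theorem, under their assumptions, without quoting any inequality for Gaussian measures. Let $f$ and $g$ be positive multiples of centered Gaussian densities on $\mathbb R^k$. Let $F(r)$ and $G(r)$ be their integrals over the box $\{x:|x|\le r\}$. Throughout, absolute values of vectors and inequalities between vectors are taken coordinate by coordinate. A rotation by 45 degrees gives

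$$F(r)^2-G(r)^2=\int (F-G)\big(\sqrt2\,r-|x|\big)\,\big(f(x)+g(x)\big)\,dx. \tag{1}$$

Hence, if $F\ge G$ for all boxes and equality holds for one box, equality holds for all smaller boxes. It follows that a box minimizing $F/G$ can be shrunk without changing the ratio. This leaves only the boxes whose sides are zero or infinite, for which the problem is a comparison of two determinants.

The same argument gives CD's extension to infinite-dimensional pre-tests. It also gives their condition for exact inference, for any bounded acceptance region.

### Related literature and outline of the paper

Khatri (1967) and Šidák (1967) proved the correlation inequality when one set is a slab, and Pitt (1977) proved it in the plane. I know of three kinds of proof of the general case.

Royen (2014) interpolates between two covariance matrices and differentiates the Laplace transform of the squared coordinates; see also the expositions of Latała and Matlak (2017) and Lowther (2017). He expands a determinant in principal minors and shows that each is monotone along the path. He then passes from Laplace transforms back to probabilities through an auxiliary multivariate gamma distribution. I use the same standard reduction to boxes, and principal minors appear here too. The path, the derivative, the transform and the auxiliary distribution are not needed.

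The closest work is Milman (2025), which builds on Nakamura and Tsuji (2024) and is extended in Nakamura and Tsuji (2025) and Milman, Nakamura and Tsuji (2026). That proof regularizes the class of even log-concave functions and finds a minimizer by the Arzelà–Ascoli theorem. It shows that self-convolution produces another minimizer, using a theorem of Brascamp and Lieb on the preservation of log-concavity. It then iterates, applies the central limit theorem, removes the regularization, and ends with Fischer's determinant inequality.

I borrow from it the plan of rotating two copies of a minimizer and ending with Fischer's inequality. The rotation itself is older: see Lieb (1990) and, for this problem, Schechtman, Schlumprecht and Zinn (1998). What I add is that the argument can be run on boxes alone, because every section of the rotated product of a box with itself, in either variable, is again a box. The minimization is then over finitely many numbers, and the rotation is used once. Log-concavity, function spaces and the central limit theorem all drop out.

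Finally, Courtade (2026) derives the inequality from an entropy inequality, proved with coupled stochastic differential equations. Ammari, Nakamura and Tsuji (2026) obtain an entropic version through Brascamp–Lieb theory. None of these tools is used here.

Section 2 states the results, Section 3 concludes, and the appendix contains the proofs. Appendices A.1–A.3 form the complete proof of the main theorem.

## 2 Results under the null hypothesis

### 2.1 Set-up and examples

The set-up is that of CD. A parameter $\beta_0\in\mathbb R^p$ is estimated by $\widehat\beta$. Correct specification implies that another parameter $\theta_0\in\mathbb R^q$, estimated by $\widehat\theta$, is zero. Given positive definite matrices $\widehat\Sigma_\beta$ and $\widehat\Sigma_\theta$, write

$$Z_{1,n}:=\widehat\Sigma_\beta^{-1/2}(\widehat\beta-\beta_0),\qquad Z_{2,n}:=\widehat\Sigma_\theta^{-1/2}\widehat\theta .$$

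The researcher runs $J$ pre-tests, with statistics $T_{j,n}$ and possibly random critical values $q_{j,n}$. None of them rejects on the event

$$E_n:=\{T_{1,n}\le q_{1,n},\dots,T_{J,n}\le q_{J,n}\}.$$

**Assumption 1.** *The specification is correct, and:*

1. *$(Z_{1,n},Z_{2,n})\xrightarrow{d}(Z_1,Z_2)\sim\mathcal N(0,\Sigma)$, where $\Sigma=\begin{pmatrix}I_p&\Sigma_{12}\\ \Sigma_{12}'&\Sigma_{22}\end{pmatrix}$ and $\Sigma_{22}$ is positive definite.*
2. *For each $j$, $q_{j,n}\xrightarrow{P}q_j>0$ and $T_{j,n}=T_j(Z_{2,n})+o_P(1)$, where $T_j:\mathbb R^q\to[0,\infty)$ is convex and even, with $T_j(0)=0$.*

The matrix $\Sigma$ may be singular.

**Example (difference-in-differences).** Here $\widehat\beta$ collects the event-study estimates and $\widehat\theta$ the pre-trend estimates. An $F$-test of the pre-trends has $T_1(x)=x'x$, and a sup-$t$ test has $T_1(x)=\max_i|x_i|$. CD verify Assumption 1 in this design and several others.

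### 2.2 Main results

#### 2.2.1 Conservative inference

Call a set $C$ symmetric if $C=-C$.

**Theorem 1** (CD, Theorem 1)**.** *Under Assumption 1, every symmetric convex set $C\subset\mathbb R^p$ satisfies*

$$\lim_{n\to\infty}P(Z_{1,n}\in C\mid E_n)\ \ge\ P(Z_1\in C). \tag{2}$$

The proof rests on the next lemma, which I have not found in the literature. For a matrix $A$ and a set of indices $S$, let $A_S$ be the corresponding principal submatrix, with $\det A_\emptyset:=1$.

**Lemma 1.** *Let $X\sim\mathcal N(0,A)$ and $Y\sim\mathcal N(0,B)$, where $A$ and $B$ are positive definite $k\times k$ matrices. Then*

$$\inf_{r\in(0,\infty)^k}\frac{P(|X|\le r)}{P(|Y|\le r)}=\min_{S\subset\{1,\dots,k\}}\left(\frac{\det B_S}{\det A_S}\right)^{1/2}.$$

The reason is that the ratio on the left extends continuously to the cube $[0,\infty]^k$. The numbers on the right are its values at the vertices, and identity (1) moves any minimizer to a vertex.

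**Example (scalar estimator and pre-test).** Let $X=(Z_1,Z_2)$ have unit variances and correlation $\rho\in(-1,1)$, and let $B=I_2$. The ratio in Lemma 1 is then $\mathrm{CC}/\mathrm{NC}$. Its four vertex values are $1$, $1$, $1$ and $(1-\rho^2)^{-1/2}$, so $\mathrm{CC}\ge\mathrm{NC}$.

In any dimension, deleting the covariances between two blocks of variables cannot decrease a principal minor. Since closed symmetric convex sets are intersections of slabs, Lemma 1 yields Royen's inequality.

**Lemma 2** (Gaussian correlation inequality)**.** *Let $(Z_1,Z_2)$ be any centered Gaussian vector in $\mathbb R^p\times\mathbb R^q$. If $K\subset\mathbb R^p$ and $L\subset\mathbb R^q$ are closed, symmetric and convex, then*

$$P(Z_1\in K,\ Z_2\in L)\ \ge\ P(Z_1\in K)\,P(Z_2\in L).$$

Theorem 1 follows by taking for $K$ the closure of $C$, and for $L$ the limiting acceptance region

$$L:=\{x\in\mathbb R^q:\ T_j(x)\le q_j\text{ for all }j\}. \tag{3}$$

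#### 2.2.2 Necessary and sufficient condition for exact inference

The rotation also tells us when (2) is strict.

**Proposition 1.** *Let Assumption 1 hold, and suppose that the region (3) is bounded. Let $C$ be bounded, symmetric and convex, with $P(Z_1\in C)>0$. Then (2) is an equality if and only if $\Sigma_{12}=0$.*

CD prove this for one $F$-test with $\Sigma_{22}=I_q$, and for one sup-$t$ test with $p=1$. The general statement can also be deduced from the equality case in Nakamura and Tsuji (2025). Appendix A.4 gives a direct proof.

### 2.3 Testing infinitely many constraints

For pre-tests such as the Kolmogorov–Smirnov test, CD use the following conditions. Here $\ell^\infty(\mathcal F)$ is the space of bounded functions on $\mathcal F$, with the uniform norm.

**Assumption 2.**

1. *The observations $U_1,\dots,U_n$ are i.i.d.*
2. *$\widehat\theta(f)=n^{-1}\sum_i f(U_i)$ for $f$ in a Donsker class $\mathcal F$, and $E[f(U_1)]=0$ for all $f\in\mathcal F$. Moreover, $\sqrt n(\widehat\beta-\beta_0)=n^{-1/2}\sum_i\psi(U_i)+o_P(1)$, where $\psi(U_1)$ has mean zero and a finite, nonsingular variance $V$.*
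3. *For each $j$, $q_{j,n}\xrightarrow{P}q_j>0$ and $T_{j,n}=T_j(\sqrt n\,\widehat\theta)+o_P(1)$, where $T_j:\ell^\infty(\mathcal F)\to[0,\infty)$ is continuous, convex and even, with $T_j(0)=0$.*

**Theorem 2** (CD, Theorem 2)**.** *Under Assumption 2, every symmetric convex set $C\subset\mathbb R^p$ satisfies*

$$\lim_{n\to\infty}P\big(\sqrt n(\widehat\beta-\beta_0)\in C\mid E_n\big)\ \ge\ P(\widetilde Z_1\in C),\qquad \widetilde Z_1\sim\mathcal N(0,V).$$

As in CD, outer probabilities are used for events that are not measurable. The extension takes little extra work, because the reduction to slabs is valid in any separable Banach space.

## 3 Concluding remarks

Conservativeness after a pre-test follows from the rotation invariance of two independent copies of a Gaussian vector, the existence of a minimum on a cube, and the arithmetic–geometric mean inequality.

The argument relies on symmetry and on normality. It does not give Royen's extension to gamma distributions, or the extension of Nakamura and Tsuji (2025) to non-symmetric sets with Gaussian barycenter at the origin. Neither is needed for Theorem 1. I have also left aside CD's separate results under local alternatives.

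## Appendix A. Proofs

### A.1 Proof of Lemma 1

A *Gaussian function* is a positive multiple of a nondegenerate centered normal density. If some of its variables are set to zero and others are integrated out, the result is a Gaussian function of the remaining variables.

**Step 1: equality for one box implies equality for smaller boxes.** Let $f$ and $g$ be Gaussian functions on $\mathbb R^m$, and put $F(r):=\int_{|x|\le r}f$ and $G(r):=\int_{|x|\le r}g$. Both are continuous on $\mathbb R^m$ and vanish outside $(0,\infty)^m$.

The orthogonal map $(x,y)\mapsto(x+y,\,x-y)/\sqrt2$ leaves $f(x)f(y)$ unchanged. Since $\max(|a+b|,|a-b|)=|a|+|b|$ for real $a$ and $b$, this change of variables gives

$$F(r)^2=\iint_{|x|+|y|\le\sqrt2\,r}f(x)f(y)\,dx\,dy,$$

and likewise for $G$. The domain is unchanged when $x$ and $y$ are swapped, so $f(x)g(y)$ and $g(x)f(y)$ have the same integral over it. Therefore

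$$\begin{aligned}F(r)^2-G(r)^2&=\iint_{|x|+|y|\le\sqrt2\,r}(f-g)(y)\,(f+g)(x)\,dy\,dx\\&=\int(F-G)\big(\sqrt2\,r-|x|\big)\,(f+g)(x)\,dx,\end{aligned}$$

which is (1).

Suppose that $F\ge G$ everywhere and that $F(r)=G(r)$ for some $r\in(0,\infty)^m$. The last integrand is continuous and nonnegative, with integral zero, so it vanishes identically. Taking $x=(\sqrt2-t)r$ gives $F(tr)=G(tr)$ for all $t\in(0,1]$.

**Step 2: the ratio extends continuously to $[0,\infty]^k$.** Now let $f$ and $g$ be the densities of $X$ and $Y$, and let $R:=F/G$ on $(0,\infty)^k$. Put $w_i:=\min(r_i,1)$ and $v_i:=\max(r_i,1)$. The substitution $x_i=w_iu_i$ gives

$$R(r)=\frac{\int_{|u|\le v}f(w_1u_1,\dots,w_ku_k)\,du}{\int_{|u|\le v}g(w_1u_1,\dots,w_ku_k)\,du}. \tag{4}$$

Both integrals are defined and positive for every $r\in[0,\infty]^k$. On their domain, either $w_i=1$ or $|u_i|\le1$, so $(w_iu_i)^2\ge u_i^2-1$. The integrands are thus at most $ae^{-b\|u\|^2}$, for some $a,b>0$ that do not depend on $r$. By dominated convergence, (4) defines a continuous positive function on the compact cube $[0,\infty]^k$.

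In (4), taking $r_i=0$ sets the $i$-th variable of $f$ and $g$ to zero (a common factor 2 cancels), and taking $r_i=\infty$ integrates it out. Consider the vertex where $r_i=0$ for $i\in S$ and $r_i=\infty$ otherwise. There, $R$ is the ratio of the densities of $(X_i)_{i\in S}$ and $(Y_i)_{i\in S}$ at the origin, namely $(\det B_S/\det A_S)^{1/2}$.

**Step 3: the minimum is attained at a vertex.** Let $R$ attain its minimum $c>0$ at $r^*$, and let $I:=\{i:0<r_i^*<\infty\}$. If $I$ is empty, $r^*$ is a vertex.

Otherwise, freeze the coordinates outside $I$ at their values in $r^*$, each of which is $0$ or $\infty$. By Step 2, as a function of $r_I\in(0,\infty)^I$, $R$ equals $\widetilde F/\widetilde G$, where $\widetilde F$ and $\widetilde G$ are the box integrals of two Gaussian functions $\tilde f$ and $\tilde g$ on $\mathbb R^I$. We have $\widetilde F\ge c\,\widetilde G$ everywhere, with equality at $r_I^*$. Step 1, applied to $\tilde f$ and $c\tilde g$, shows that $R=c$ at $r_I=t\,r_I^*$ for all $t\in(0,1]$. Letting $t\to0$ gives a vertex at which $R=c$.

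Since $(0,\infty)^k$ is dense in the cube, both sides of the formula in the lemma equal $c$. ∎

### A.2 Proof of Lemma 2

**Step 1: boxes.** Let $X=(X^{(1)},X^{(2)})\sim\mathcal N(0,A)$, and suppose first that $A$ is positive definite. Obtain $B$ from $A$ by setting the two off-diagonal blocks to zero. For $S\ne\emptyset$, the matrix $B_S^{-1}A_S$ has ones on its diagonal, so its eigenvalues have mean one. They are positive, because the matrix is similar to $B_S^{-1/2}A_SB_S^{-1/2}$. By the arithmetic–geometric mean inequality, their product is at most one. This is Fischer's inequality, $\det A_S\le\det B_S$.

Under $\mathcal N(0,B)$, the two blocks are independent and have the same laws as $X^{(1)}$ and $X^{(2)}$. With $\mathbf 1$ denoting a vector of ones, Lemma 1 therefore gives

$$P\big(|X^{(1)}|\le\mathbf 1,\ |X^{(2)}|\le\mathbf 1\big)\ \ge\ P\big(|X^{(1)}|\le\mathbf 1\big)\,P\big(|X^{(2)}|\le\mathbf 1\big). \tag{5}$$

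If $A$ is singular, apply (5) to $X+\varepsilon W$, with $W$ an independent standard normal vector, and let $\varepsilon\to0$. The three probabilities converge, since no coordinate of $X$ has an atom at $\pm1$.

**Step 2: convex sets.** We may assume that $K$ and $L$ are nonempty. By the separation theorem and symmetry, each point outside $K$ belongs to an open set $\{|\ell|>1\}$ disjoint from $K$, where $\ell$ is a linear form. Countably many of these sets cover the complement of $K$. Hence $K=\bigcap_{i\ge1}\{|\ell_i|\le1\}$, and similarly $L=\bigcap_{i\ge1}\{|h_i|\le1\}$, for linear forms $\ell_i$ and $h_i$, possibly zero. Apply (5) to $X^{(1)}=(\ell_i(Z_1))_{i\le m}$ and $X^{(2)}=(h_i(Z_2))_{i\le m}$, and let $m\to\infty$. ∎

### A.3 Proof of Theorem 1

Let $T:=\max_j(T_j-q_j)$. This function is finite and convex, hence continuous. It is even, and $T(0)<0$. The region $L=\{T\le0\}$ is therefore closed, symmetric and convex, and contains a neighborhood of the origin.

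If $T(x)=0$, then $T(tx)\le(1-t)T(0)<0$ for $t\in[0,1)$. So $\{T=0\}$ meets each ray from the origin at most once, and it is Lebesgue-null by polar coordinates. As $Z_2$ has a positive density,

$$P\big(T(Z_2)=0\big)=0,\qquad P(Z_2\in L)>0. \tag{6}$$

Also $P(Z_1\in\partial C)=0$, because the boundary of a convex set is Lebesgue-null.

Now $E_n=\{M_n\le0\}$, where $M_n:=\max_j(T_{j,n}-q_{j,n})=T(Z_{2,n})+o_P(1)$. By the continuous mapping theorem and Slutsky's lemma, $(Z_{1,n},M_n)\xrightarrow{d}(Z_1,T(Z_2))$. The limit puts no mass on the boundary of $C\times(-\infty,0]$ or of $\mathbb R^p\times(-\infty,0]$. Writing $\overline C$ for the closure of $C$, the portmanteau theorem and Lemma 2 give

$$\lim_{n\to\infty}P(Z_{1,n}\in C\mid E_n)=\frac{P(Z_1\in\overline C,\ Z_2\in L)}{P(Z_2\in L)}\ \ge\ P(Z_1\in\overline C)=P(Z_1\in C). \tag{7}$$

This proves the theorem. ∎

### A.4 Proof of Proposition 1

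If $\Sigma_{12}=0$, then $Z_1$ and $Z_2$ are independent and (7) is an equality. Suppose that $\Sigma_{12}\ne0$. Let $\mu_t$ be the centered normal law whose covariance is $\Sigma$ with $\Sigma_{12}$ replaced by $t\Sigma_{12}$. Let $D:=\overline C\times L$, a compact convex set with nonempty interior. By (7), we must show that $\mu_1(D)>\mu_0(D)$.

**Step 1: reduction to nondegenerate laws.** On products of two closed symmetric convex sets, $\mu_1\ge\mu_{1/2}\ge\mu_0$. The second inequality is Lemma 2. For the first, repeat Appendix A.2 with $(A+B)/2$ in place of $B$. The required bound $\det A_S\le\det\big((A_S+B_S)/2\big)$ holds because the eigenvalues $\lambda_i$ of $B_S^{-1}A_S$ have product at most one, so that

$$\prod_i\frac{1+\lambda_i}{2}\ \ge\ \prod_i\lambda_i^{1/2}\ \ge\ \prod_i\lambda_i .$$

It thus suffices to prove that $\mu_{1/2}(D)>\mu_0(D)$. These two laws have densities, say $f$ and $g$. Their covariances differ, so the arithmetic–geometric mean inequality used in Appendix A.2 is strict for the full matrices, and $f(0)>g(0)$. Choose $\delta>0$ such that $f(y)>g(y)$ whenever $\|y\|<\delta$.

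**Step 2: rotation.** Let $D_x:=\{y:\ x+y\in\sqrt2D,\ x-y\in\sqrt2D\}$. This is a product of two closed symmetric convex sets, and $y\in D_x$ if and only if $x\in D_y$. The computation that gave (1) now gives

$$\mu_{1/2}(D)^2-\mu_0(D)^2=\int(\mu_{1/2}-\mu_0)(D_x)\,(f+g)(x)\,dx,$$

and the integrand is nonnegative.

Let $d:=\max\{\|z\|:z\in\sqrt2D\}$. By the parallelogram law, $\|x\|^2+\|y\|^2\le d^2$ for $y\in D_x$. The interior points $x$ of $\sqrt2D$ with $\|x\|^2>d^2-\delta^2$ form a nonempty open set. For each of them, $D_x$ is a neighborhood of the origin contained in $\{\|y\|<\delta\}$, so the integrand is positive. Hence the integral is positive. ∎

### A.5 Proof of Theorem 2

Adding the coordinates of $\psi$ to $\mathcal F$ preserves the Donsker property. Hence $\sqrt n(\widehat\beta-\beta_0,\widehat\theta)$ converges weakly to a tight centered Gaussian process $(\widetilde Z_1,Z_2)$. By tightness, $Z_2$ takes its values in a separable closed subspace $\mathbb B$ of $\ell^\infty(\mathcal F)$. I use two standard facts.

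- Every continuous linear form of a tight centered Gaussian process is a centered normal variable (van der Vaart and Wellner, 1996, Lemma 3.9.8).
- A centered Gaussian element of a separable Banach space has the law of an almost surely convergent series $\sum_i\xi_ie_i$, with fixed vectors $e_i$ and independent standard normal $\xi_i$ (Bogachev, 1998, Theorem 3.5.1).

By the first fact, the Hahn–Banach theorem and separability, Appendix A.2 applies with $\mathbb B$ in place of $\mathbb R^q$, using continuous linear forms. The function $T=\max_j(T_j-q_j)$ is continuous by assumption. Appendix A.3 therefore applies too, once (6) is checked.

To check it, write $Z_2=\sum_i\xi_ie_i$ and $W_m:=\sum_{i>m}\xi_ie_i$. Then $T(W_m)\to T(0)<0$ almost surely. Condition on $W_m$, which is independent of $(\xi_1,\dots,\xi_m)$. When $T(W_m)<0$, the function

$$u\mapsto T\Big(W_m+\sum_{i\le m}u_ie_i\Big)$$

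is convex on $\mathbb R^m$ and negative at the origin. As in Appendix A.3, it is negative near the origin and its zero set is Lebesgue-null. Taking $m$ large, the first property gives $P(T(Z_2)<0)>0$. The second gives $P(T(Z_2)=0)\le P(T(W_m)\ge0)$, which tends to zero as $m\to\infty$. This proves (6), and the theorem. ∎
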